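# Sharp Sampling Thresholds for Group Projected Subspace Pursuit and Its Variants on Heterogeneous Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group Projected Subspace Pursuit (GPSP) differs from block subspace pursuit (BSP) in the criterion that admits candidate blocks and in the criterion that removes them. He, Liu and Liu compared the four combinations of these criteria numerically. We ask how many observations each criterion saves and how it affects the error under noise. For $G$ independent Gaussian blocks of size $M$ with arbitrary unknown covariances, we prove that GPSP recovers any fixed block $k$-sparse signal from $2kM+Ck\log(eG/k)$ observations. The constant $2$ is sharp. For long blocks, the error under noise asymptotically equals that of least squares on the true support. We then determine the exact worst-case threshold and noise amplification of all four combinations for long blocks whose variances differ by a factor of at most $\kappa$. In units of $kM$, the thresholds are $2$, $2$, $\max\{2,\kappa\}$ and, for BSP, $1+\frac13\big(\kappa+2\sqrt{\kappa^2-3\kappa+3}\big)$. Finally, admitting fewer candidates brings the threshold of GPSP arbitrarily close to $kM$ and preserves the oracle error.

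## 1 Introduction

In many regression problems the features come in groups, and only a few groups matter. Different groups often record different kinds of quantities, so their scales and internal correlations need not agree. A selection method must nevertheless compare them with one another.

The standard model is
$$y=Ac^*+e,\qquad A=[F_1,\dots,F_G],\quad F_g\in\mathbb R^{N\times M},\tag{1.1}$$
where at most $k$ of the blocks $c_g^*\in\mathbb R^M$ are non-zero. Subspace pursuit [DM09] and its block version BSP [K+13] maintain $k$ candidates. Each iteration adds $k$ more, solves a least squares problem, and discards $k$. BSP adds blocks by the inner product criterion (IPC) and discards them by the regression coefficient criterion (RCC). GPSP [H+23] uses the subspace projection criterion (SPC) and the response magnitude criterion (RMC) instead.

Guarantees for these algorithms are usually based on restricted isometry. He, Liu and Liu [HLL24] give the sufficient condition $\delta_{M,2k}<0.1188$ for GPSP. For large matrices with i.i.d. Gaussian entries, the Marchenko–Pastur law shows that this requires $N>500kM$. Improved scalar conditions appear in [SXL13], and [BCTT11] converts conditions of this kind into sampling rates. The corresponding noise bounds [GE12], like the coherence-based bounds for block methods [BE11], match the oracle error only up to constant or logarithmic factors.

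Sharper results exist for other methods, for a fixed signal and i.i.d. Gaussian entries. Thresholds for $\ell_2/\ell_1$ minimization were computed in [Sto09], and Rao, Recht and Nowak [RRN12] proved that
$$2kM+2k\sqrt{2M\log(G-k)}+2k\log(G-k)\tag{1.2}$$
observations suffice for it. When $k$ is proportional to $G$, message passing with James–Stein shrinkage needs $kM+O(G)$ observations [DJM13]. See [DD25] for a version with multiple measurement vectors.

None of these results separates the two criteria of GPSP. An ablation study in [HLL24] suggests that, on heterogeneous blocks, SPC accounts for most of the gain over BSP, while RMC helps mainly under noise. This leads to our question: *exactly how much is each criterion worth?*

Our contributions are the following.

- **The threshold of GPSP.** For every block size and arbitrary covariances, $2kM+Ck\log(eG/k)$ observations suffice, and the constant $2$ cannot be lowered. The middle term of (1.2) is absent. For $M\gg\log(eG/k)$, the error under noise has the oracle constant.
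- **An exact ablation.** For $M\gg\log(eG/k)$, one formula gives the worst-case threshold and noise amplification of all four algorithms. We construct matching examples.
- **Removing the factor two.** With a smaller expansion, $(1+\varepsilon)kM$ observations give the oracle error for large $k$ and long blocks. This needs neither $G=O(k)$ nor knowledge of the covariances.

As in [TG07], we use the independence of the signal and the matrix, so our guarantees concern each fixed signal. We combine exact Gaussian distributions with a union bound over supports, as Cartis and Thompson [CT15] did for iterative hard thresholding. The new ingredient is a single representation of all four scores, accurate enough that the contribution common to all blocks cancels.

Section 2 fixes the model. Section 3 states the main results and derives them from two estimates on one iteration. Section 4 compares the criteria and treats smaller expansions. Section 5 concludes, and the Appendix contains the remaining proofs.

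## 2 Preliminary

### 2.1 Notations and definitions

We assume $G\ge2k$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant.

**Definition 2.1 (Heterogeneous Gaussian blocks).** In (1.1), let $F_g=W_g\Sigma_g^{1/2}$. The $W_g$ are independent $N\times M$ standard Gaussian matrices, and the $\Sigma_g$ are positive definite. The signal $c^*$ is deterministic, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma\ge0$. The algorithms know neither $\Sigma_g$ nor $\sigma$.

If the columns have non-zero means, restricting $A$ and $y$ to the orthogonal complement of the constant vector gives this model with $N-1$ rows.

Fix a set $S$ of $k$ indices containing the block support of $c^*$. Define
$$b_g=\Sigma_g^{1/2}c_g^*,\quad p_g=\|b_g\|^2,\quad p(U)=\sum_{g\in U}p_g,\quad X(T)=p(S\setminus T),\quad E(T)=\sigma^2+X(T).$$
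Thus $X(T)$ is the signal power missed by $T$. We write $r_T=y-A_TA_T^\dagger y$ and $n_T=N-|T|M$. The error of an estimate is
$$\mathcal R(\hat c)=\sum_g\|\Sigma_g^{1/2}(\hat c_g-c_g^*)\|^2,$$
so $\sigma^2+\mathcal R(\hat c)$ is its prediction error on a new row. Least squares on $S$, which we call the oracle, has error $\sigma^2\chi^2_{kM}/\chi^2_{N-kM+1}\approx\sigma^2kM/(N-kM)$.

Finally, $d\ge k\log(eG/k)$ is a confidence parameter, and
$$\Theta=\sqrt{kMd}+d.$$
We have $G\le e^d$, and there are at most $e^{2d}$ index sets of size at most $2k$.

### 2.2 Review of Gaussian estimates

**Lemma 1 ([LM00, Lemma 1]).** Let $z$ be standard Gaussian in $\mathbb R^q$ and $0\preceq\Lambda\preceq\omega I$. For $x>0$, with probability at least $1-2e^{-x}$,
$$|z^\top\Lambda z-\operatorname{tr}\Lambda|\le2\omega(\sqrt{qx}+x).$$

We also use $\mathbb P(|\langle z,a\rangle|>\sqrt{2x}\|a\|)\le2e^{-x}$.

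**Lemma 2 ([Mui82, Section 3.2]).** Let $B$ be a $q\times q$ Wishart matrix with $\nu\ge q$ degrees of freedom and scale $\Gamma\succ0$. Its density is a constant independent of $\Gamma$ times
$$(\det\Gamma)^{-\nu/2}(\det B)^{(\nu-q-1)/2}e^{-\operatorname{tr}(\Gamma^{-1}B)/2}.$$
For fixed $v\ne0$,
$$\frac{v^\top Bv}{v^\top\Gamma v}\sim\chi^2_\nu,\qquad\frac{v^\top\Gamma^{-1}v}{v^\top B^{-1}v}\sim\chi^2_{\nu-q+1}.$$

## 3 The Four Pursuits and Main Results

For a residual $r$, the inclusion score of block $g$ is $\|F_g^\top r\|$ (IPC) or $\|F_gF_g^\dagger r\|$ (SPC). For a coefficient vector $x$, its exclusion score is $\|x_g\|$ (RCC) or $\|F_gx_g\|$ (RMC).

**Algorithm 1.** Let $T$ consist of the $k$ blocks with the largest inclusion scores for $y$. Repeat the following steps.

1. *Expanding.* Form $\widetilde T$ by adding to $T$ the $m$ blocks outside $T$ with the largest inclusion scores for $r_T$.
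2. *Shrinking.* Let $T'$ consist of the $k$ blocks of $\widetilde T$ with the largest exclusion scores for $A_{\widetilde T}^\dagger y$.
3. If $\|r_{T'}\|\ge\|r_T\|$, return $\hat c$, equal to $A_T^\dagger y$ on $T$ and zero elsewhere. Otherwise replace $T$ by $T'$.

We take $m=k$ unless stated otherwise. Then SPC–RMC is GPSP and IPC–RCC is BSP. The algorithm terminates because no accepted support can recur.

### 3.1 Convergence of GPSP

**Theorem 1.** Let the $\Sigma_g$ be arbitrary, and suppose $N\ge2kM+C_0d$. With probability at least $1-e^{-d}$, the output of GPSP satisfies
$$\mathcal R(\hat c)\le\sigma^2\left(\frac{kM}{N-kM}+\frac{C\Theta}{N-2kM}\right).\tag{3.1}$$
In particular, $\hat c=c^*$ when $\sigma=0$. When $\sigma>0$, the bound also holds if the loop is cut off after $\lceil\log_4(2+Np(S)/\sigma^2)\rceil$ iterations.

Theorem 1 is proved in Section 3.3. If $d=o(kM)$ and $N\ge(2+\varepsilon)kM$, the right-hand side of (3.1) is $1+o(1)$ times the oracle error.

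The pseudo-inverse keeps the algorithm well defined for $N<2kM$, and a fixed signal can still be identifiable there. Nevertheless the constant $2$ is sharp.

**Proposition 1.** Let $\sigma=0$, $k\ge2$ and $M<N<2kM$.

(a) If all $\Sigma_g=I$ and $G<3k$, there is a block $k$-sparse signal that each of the four algorithms recovers with probability at most $5\big(\frac{G-k}{2k}\big)^k$.

(b) If $N\le(2k-1)M$, then for every $G\ge2k$ there are covariances and a block $k$-sparse signal that GPSP recovers with probability at most $k/G$.

Proposition 1 is proved in Appendix D.

### 3.2 Exact thresholds and recovery distortion

Fix $\kappa\ge1$ and $\alpha>0$. An *$(\alpha,\kappa)$-sequence* is a sequence of instances of Definition 2.1 with
$$\frac{M}{\log(eG/k)}\to\infty,\qquad\frac N{kM}\to\alpha,\qquad I\preceq\Sigma_g\preceq\kappa I.$$
Assign the number $h=0$ to SPC and RMC, and $h=\kappa-1$ to IPC and RCC. Let $h_{\rm in}$ and $h_{\rm ex}$ be the numbers of the two criteria in use. For $\alpha>2$, put
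$$a_1=\frac{h_{\rm in}}{\alpha-1},\qquad a_2=\frac{h_{\rm ex}}{\alpha-2},\qquad\gamma=\min_{0\le t\le1}\left\{\frac1{1+ta_2}-(1-t)a_1\right\}.\tag{3.2}$$

**Theorem 2.** Let $\alpha>2$, and consider any of the four algorithms.

(i) If $\gamma>0$, then along every $(\alpha,\kappa)$-sequence, with probability tending to one,
$$\sigma^2+\mathcal R(\hat c)\le\frac{1+o(1)}{\gamma}\cdot\frac{\alpha}{\alpha-1}\,\sigma^2.\tag{3.3}$$
In particular, noiseless recovery is exact.

(ii) If $\gamma>0$, some $(\alpha,\kappa)$-sequence with $\sigma>0$ attains (3.3) asymptotically. If $\gamma<0$, there is a noiseless $(\alpha,\kappa)$-sequence along which recovery fails with probability tending to one.

The oracle has prediction error asymptotic to $\sigma^2\alpha/(\alpha-1)$. Hence $1/\gamma$ is the exact worst-case amplification relative to the oracle. Table 1 evaluates it, using the abbreviations
$$P=\sqrt{(\alpha-1)(\alpha-2)},\qquad K=\alpha+\kappa-3.$$

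| Criteria | Threshold for $N/(kM)$ | Amplification $1/\gamma$ above the threshold |
|---|---|---|
| SPC–RMC (GPSP) | $2$ | $1$ |
| SPC–RCC | $2$ | $1+\dfrac{\kappa-1}{\alpha-2}$ |
| IPC–RMC | $\max\{2,\kappa\}$ | $1+\dfrac{\kappa-1}{\alpha-\kappa}$ |
| IPC–RCC (BSP) | $1+\dfrac{\kappa+2\sqrt{\kappa^2-3\kappa+3}}3$ | $\dfrac{\alpha-1}{2P-K}$ if $P\le K$, and $\dfrac K{\alpha-2}$ otherwise |

*Table 1. Above its threshold, an algorithm recovers the signal along every noiseless sequence. Below it, the algorithm fails along some sequence. The range $\alpha\le2$ is covered by Proposition 1(a).*

### 3.3 Outline of the proof for Theorem 1

The proof rests on two estimates. Both assume $1\le m\le k$ and $N\ge(k+m)M+C_0d$. They hold together, for all the sets involved, with probability at least $1-e^{-d}$. They can therefore be applied to the sets that the algorithm chooses.

In an expanding stage at a set $T$ of size $k$, the *candidates* are the blocks outside $T$. In a shrinking stage at a set $T$ of size $k+m$, they are the blocks of $T$. The condition $I\preceq\Sigma_g\preceq\kappa I$ is needed only for IPC and RCC.

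**Theorem 3.** Consider either stage at $T$, with a criterion whose number is $h$. Let $U\subseteq S$ and $V\subseteq S^c$ be sets of candidates of equal size. If no score in $U$ exceeds any score in $V$, then
$$p(U)\le\Big(1+C\sqrt{d/n_T}\Big)\frac{h|U|M+C(1+h)\Theta}{n_T}\,E(T).\tag{3.4}$$

**Theorem 4.** Let $|T|=|T'|=k$, $n=N-kM$ and $C\sqrt{d/n}\le\eta\le1$. If $\|r_{T'}\|\ge\|r_T\|$, then
$$X(T)\le(1+\eta)X(T')+\frac{C\sigma^2\Theta}{\eta n}.\tag{3.5}$$
Moreover, the least squares estimate supported on any such $T$ has error
$$\mathcal R=X(T)+E(T)\,\frac{kM+O(\Theta)}n\Big(1+O\big(\sqrt{d/n}\big)\Big).\tag{3.6}$$

Theorems 3 and 4 are proved in Appendices A and B.

Consider one iteration $T\to\widetilde T\to T'$ with $m=k$. Let
$$U_1=S\setminus\widetilde T,\qquad U_2=(S\cap\widetilde T)\setminus T'$$
be the true blocks that are missed and dropped, respectively. Each stage chooses $k=|S|$ blocks. It therefore chooses at least as many blocks outside $S$ as it rejects inside $S$, so Theorem 3 applies to both $U_1$ and $U_2$. Also,
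$$E(\widetilde T)=\sigma^2+p(U_1),\qquad E(T')=E(\widetilde T)+p(U_2),\qquad|U_1|+|U_2|\le k.\tag{3.7}$$

For GPSP, $h=0$ in both stages. Hence $p(U_1)\le\varepsilon_1E(T)$ and $p(U_2)\le\varepsilon_2E(\widetilde T)$, where
$$\varepsilon_1=\frac{C\Theta}{N-kM},\qquad\varepsilon_2=\frac{C\Theta}{N-2kM}.$$
Near the threshold $\varepsilon_2$ can be large, but it multiplies only the signal power that the expansion missed. Since $\Theta^2\le2d(kM+d)\le2d(N-kM)$,
$$\varepsilon_1^2\le\varepsilon_1\varepsilon_2\le\frac{Cd}{N-2kM}\le\frac C{C_0}.$$
This is why the sample size contains no term of order $\sqrt{kMd}$. For large $C_0$ we obtain
$$X(T')\le(1+\varepsilon_2)\big(\sigma^2+\varepsilon_1E(T)\big)-\sigma^2\le\tfrac14X(T)+3\varepsilon_2\sigma^2.\tag{3.8}$$

If the algorithm stops at $T$, then (3.8) and (3.5) with $\eta=1$ give $X(T)\le C\varepsilon_2\sigma^2$. After $l$ accepted iterations, (3.8) gives $X(T)\le4^{-l}p(S)+4\varepsilon_2\sigma^2$, which yields the same bound at the stated cut-off.

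Finally, $N-kM\ge kM$ implies $kM\sqrt{d/(N-kM)}\le\Theta$. Substituting in (3.6) proves (3.1). ∎

### 3.4 Outline of the proof for Theorem 2

Take $d=k\sqrt{M\log(eG/k)}$, so that $d\to\infty$ and $\Theta=o(kM)$. Consider the last iteration, and put $t=|U_2|/k$. Theorem 3 and (3.7) give
$$E(\widetilde T)\le\sigma^2+\big((1-t)a_1+o(1)\big)E(T),\qquad E(T')\le\big(1+ta_2+o(1)\big)E(\widetilde T).$$
Applying (3.5) with $\eta\to0$ slowly gives $E(T)\le(1+o(1))E(T')$. Together these imply
$$\left(\frac1{1+ta_2}-(1-t)a_1-o(1)\right)E(T)\le\sigma^2.$$
By (3.6),
$$\sigma^2+\mathcal R(\hat c)=\Big(\frac\alpha{\alpha-1}+o(1)\Big)E(T).\tag{3.9}$$
This proves (i). The examples for (ii) are constructed in Appendix C.

It remains to evaluate (3.2). If $a_1=0$, then $\gamma=1/(1+a_2)$. If $a_2=0$, then $\gamma=1-a_1$.

For BSP with $\kappa>1$, substitute $x=1+ta_2\in[1,K/(\alpha-2)]$. The function to be minimized becomes
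$$\frac1x+\frac{(\alpha-2)x-K}{\alpha-1}.$$
Its minimizer on $(0,\infty)$ is $P/(\alpha-2)>1$. Thus $\gamma=(2P-K)/(\alpha-1)$ if $P\le K$, and $\gamma=(\alpha-2)/K$ otherwise. In both cases $\gamma$ has the sign of
$$4P^2-K^2=3\alpha^2-2(\kappa+3)\alpha+8-(\kappa-3)^2.$$
This quadratic is negative at $\alpha=2$, and its larger root is the threshold in Table 1. ∎

## 4 Relations among the Greedy Algorithms

### 4.1 Feature inclusion criteria

The inclusion criterion essentially determines the sample size. With IPC the threshold grows like $\kappa$, because an inactive block of high variance can outscore an active block of low variance. With SPC it equals $2$ for every $\kappa$. This quantifies the benefit of orthonormalizing blocks, which was observed for block matching pursuit in [EKB10] and advocated for the group lasso in [ST12].

Appendix B shows that, for IPC, the term $h|U|M$ in (3.4) is absent when all $\Sigma_g$ have the same trace. Scaling *centered* columns to unit variance therefore repairs IPC in the regime of Theorem 2. Scaling before centering need not do so. A column with mean $\mu_g$ and variance $\sigma_g^2$, scaled to unit second moment, still has variance $\sigma_g^2/(\sigma_g^2+\mu_g^2)$.

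### 4.2 Feature exclusion criteria

Without noise, the exclusion criterion has little effect. Under SPC it does not change the threshold. Under IPC it changes the threshold by at most $kM/3$, with the maximum at $\kappa=2$.

With noise, it has an effect of leading order. The amplification of SPC–RCC diverges as $\alpha\downarrow2$ for every $\kappa>1$, whereas that of GPSP stays equal to $1$. For $1<\kappa<2$, Table 1 shows that giving up RMC costs more than giving up SPC. For $\kappa>2$ the order is reversed.

**Example 1.** Let $\kappa=3$ and $N=4kM$. All four algorithms recover noiseless signals asymptotically. Under noise, their worst-case prediction errors are $1$, $2$, $3$ and $3/(2\sqrt6-4)\approx3.34$ times that of the oracle, in the order of Table 1. GPSP is best and BSP is worst, as in the ablation study of [HLL24].

### 4.3 The size of the expansion

The factor $2$ comes from fitting $2k$ blocks at once. It can be removed without changing either criterion.

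**Theorem 5.** For each $\beta\in(0,1]$ there is $C_\beta$ with the following property. Let $\beta k\le m\le k$, $N\ge(1+\beta)(k+m)M$ and $kM\ge C_\beta d$. For arbitrary $\Sigma_g$, with probability at least $1-e^{-d}$, Algorithm 1 with SPC and RMC satisfies
$$\mathcal R(\hat c)\le\sigma^2\,\frac{kM+C_\beta\Theta}{N-kM}.$$

Theorem 5 is proved in Appendix E. If $k\to\infty$ and $M\gg\log(eG/k)$, it gives exact noiseless recovery and the oracle error whenever $N\ge(1+\varepsilon)kM$. Even the oracle needs $N\ge kM$.

## 5 Conclusion

For long Gaussian blocks, we have determined the contribution of each criterion of GPSP. SPC makes the sampling threshold independent of the heterogeneity. RMC then removes the remaining noise amplification.

The results concern fixed signals and centered Gaussian blocks, and Table 1 describes the worst case over sequences. We have not determined the exact constants for short blocks, or whether the term $k\log(eG/k)$ in Theorem 1 is optimal for long ones.

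## Appendix

We call an event *typical* if it has probability at least $1-e^{-10d}$. Lemma 1 is always used with $x$ a large constant multiple of $d$. Each estimate below is indexed by at most two sets of size at most $2k$. A union bound shows that all of them hold together with probability at least $1-e^{-d}$.

## A The distribution of the scores

Set $\Lambda_g=I$ for SPC and RMC, $\Lambda_g=\Sigma_g$ for IPC, and $\Lambda_g=\kappa\Sigma_g^{-1}$ for RCC. In every case $I\preceq\Lambda_g\preceq(1+h)I$. Let $\delta=C\sqrt{d/N}\le\frac12$.

**Lemma 3.** Fix a stage at $T$ with $E=E(T)>0$, and write $n=n_T$. On a possibly enlarged probability space there are a standard Gaussian vector $z=(z_g)$ indexed by the candidates, a random scalar $\lambda$, and numbers $s_g$ that order the candidates as the criterion does. With
$$v_g=z_g+\lambda b_g,\qquad Q_g=v_g^\top\Lambda_gv_g,$$
they have the following properties.

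(a) Typically $\lambda^2E=n\big(1+O(\sqrt{d/n})\big)$.

(b) For IPC and RCC, $s_g=Q_g$. For IPC, this and (a) also hold at $T=\varnothing$.

(c) For SPC and RMC, typically $s_g\ge(1-\delta)Q_g$ for all candidates, and $s_g\le(1+\delta)Q_g$ whenever $b_g=0$.

(d) For SPC, typically $(1-p_g/E)s_g\le(1+\delta)Q_g$ for all candidates.

*Proof.* The vector $\xi=e+\sum_{g\notin T}W_gb_g$ has law $\mathcal N(0,EI)$ and is independent of $W_T$.

**Expanding stage.** Let $b=(b_g)_{g\notin T}$, and let $H$ be the orthogonal complement of the column space of $W_T$. The residual $r=r_T$ is the projection of $\xi$ onto $H$, so $\|r\|^2/E\sim\chi_n^2$.

Condition on $W_T$ and $r$, and put $u=r/\|r\|$. Express $W_{T^c}$ in an orthonormal basis made of $u$, a basis of $H\cap u^\perp$, and a basis of $H^\perp$. By Gaussian conditioning, its rows are independent and have the following laws.

- The first row $v=W_{T^c}^\top u$ has law $\mathcal N(\|r\|b/E,\ I-bb^\top/E)$.
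- The rows in $H\cap u^\perp$ have law $\mathcal N(0,I-bb^\top/E)$.
- The rows in $H^\perp$ have law $\mathcal N(0,I)$.

We have $(I-bb^\top/E)^{1/2}=I-\theta bb^\top/E$ for some $\theta\in[\frac12,1]$. Hence we may write
$$v=z+\lambda b,\qquad\lambda=\frac{\|r\|-\theta\langle b,z\rangle}E,$$
with $z$ standard Gaussian. Since $\|b\|^2\le E$, typically $\lambda\sqrt E=\sqrt n+O(\sqrt d)$. This proves (a). The squared IPC score is $\|r\|^2v_g^\top\Sigma_gv_g$, which proves (b) for IPC.

For SPC, let $Y$ consist of the other $N-1$ rows of $W_g$. The squared score divided by $\|r\|^2$ equals
$$v_g^\top(v_gv_g^\top+Y^\top Y)^{-1}v_g=\frac{\zeta_g}{1+\zeta_g},\qquad\zeta_g=v_g^\top(Y^\top Y)^{-1}v_g.$$
We take $s_g=(N-M)\zeta_g$.

For the lower bound, condition also on $v_g$. Choose a subspace $L\subseteq\mathbb R^M$ of dimension $\max\{M-2,0\}$ orthogonal to $v_g$ and $b_g$. By Cauchy–Schwarz,
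$$\zeta_g\ge\frac{\|v_g\|^4}{\min_{x\in L}\|Y(v_g+x)\|^2}.$$
The restriction of $Y$ to $L$ is standard Gaussian and independent of $Yv_g$. The vector $Yv_g$ is centered Gaussian with covariance at most $\|v_g\|^2I$. So the denominator is stochastically at most $\|v_g\|^2\chi^2_{N-M+1}$. Since $N-M\ge N/2$, Lemma 1 gives the lower bound in (c).

For (d) we may assume $p_g<E$. Now condition on $W_T$ and all of $\xi$. Take $N-2$ orthonormal directions orthogonal to both $r$ and $\xi$. The rows of $W_g$ in these directions are independent of $v_g$, and they are i.i.d. centered Gaussian with covariance $\Gamma=I-b_gb_g^\top/E$. Their Gram matrix is at most $Y^\top Y$, so Lemma 2 gives
$$\zeta_g\le\frac{v_g^\top\Gamma^{-1}v_g}{\chi^2_{N-M-1}}\le\frac{\|v_g\|^2}{(1-p_g/E)\,\chi^2_{N-M-1}}.$$
This proves (d), and hence the upper bound in (c).

**Shrinking stage.** In whitened coordinates, the least squares solution is $b_T+w$, where $w=W_T^\dagger\xi$. Let $B=W_T^\top W_T$. Given $B$, the vector $w$ has law $\mathcal N(0,EB^{-1})$. The joint density of $(B,w)$ is therefore proportional to
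$$(\det B)^{n/2}\exp\Big(-\tfrac12\operatorname{tr}\big[B(I+ww^\top/E)\big]\Big).$$
By Lemma 2, given $w$, the matrix $B$ is Wishart with $N+1$ degrees of freedom and scale
$$(I+ww^\top/E)^{-1}=I-\frac{ww^\top}{E+\|w\|^2}.$$
The marginal density of $w$ is proportional to $(1+\|w\|^2/E)^{-(N+1)/2}$, a multivariate Student law. Thus we may write $w=z/\lambda$, where $\lambda>0$ and $\lambda^2E\sim\chi^2_{n+1}$ is independent of the standard Gaussian vector $z$. We choose $(z,\lambda)$ conditionally independent of $B$ given $w$. This proves (a).

The coefficient of block $g$ in the original coordinates is $\Sigma_g^{-1/2}v_g/\lambda$. This proves (b) for RCC.

The RMC score is $\|W_gv_g\|/\lambda$. Put $Z=\lambda^2E+\|z\|^2$. By Lemma 2, there is $\chi_g\sim\chi^2_{N+1}$ such that
$$\|W_gv_g\|^2=\chi_g\left(\|v_g\|^2-\frac{\langle v_g,z_g\rangle^2}Z\right)\ge\chi_g\,\|v_g\|^2\,\frac{Z-\|z_g\|^2}Z.$$
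Equality holds when $b_g=0$. Moreover $Z-\|z_g\|^2\sim\chi^2_{N+1-M}$. Taking
$$s_g=\frac{Z\,\|W_gv_g\|^2}{(N+1)(N+1-M)}$$
and applying Lemma 1 proves (c). ∎

## B Proof of Theorems 3 and 4

*Proof of Theorem 3.* Suppose first that $E(T)=0$. In an expanding stage, all candidates have zero power. In a shrinking stage, least squares returns $c^*$, so the scores in $V$ vanish and hence so do those in $U$. In both cases $p(U)=0$.

Now let $E(T)>0$. Typically, for a set $J$ of at most $k$ candidates,
$$\Big|\sum_{g\in J}(z_g^\top\Lambda_gz_g-\operatorname{tr}\Lambda_g)\Big|\le C(1+h)\Theta,\qquad\Big|\sum_{g\in J}z_g^\top\Lambda_gb_g\Big|^2\le C(1+h)d\sum_{g\in J}b_g^\top\Lambda_gb_g.\tag{B.1}$$
Lemma 3 and the ordering of the scores give $\sum_UQ_g\le(1+4\delta)\sum_VQ_g$. Since $b_g=0$ on $V$ and $\delta kM\le C\Theta$, it follows that
$$\sum_UQ_g\le\sum_V\operatorname{tr}\Lambda_g+C(1+h)\Theta.$$
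Put $\rho=\lambda^2\sum_Ub_g^\top\Lambda_gb_g\ge\lambda^2p(U)$. Expanding $Q_g$ and using (B.1), we get
$$\rho\le\sum_V\operatorname{tr}\Lambda_g-\sum_U\operatorname{tr}\Lambda_g+C(1+h)\Theta+C\sqrt{(1+h)d\rho}.$$
The difference of traces is at most $h|U|M$. The inequality therefore implies $\rho\le C(1+h)(kM+d)$, so its last term is at most $C(1+h)\Theta$. Hence
$$\lambda^2p(U)\le h|U|M+C(1+h)\Theta,$$
and Lemma 3(a) gives (3.4). ∎

*Proof of Theorem 4.* Let $\Pi$ project onto the column space of $W_T$, and put $\xi_0=\sum_{g\notin T}W_gb_g\sim\mathcal N(0,X(T)I)$. Then $\Pi$, $\xi_0$ and $e$ are independent, and
$$\|r_T\|^2=\|e\|^2-\|\Pi e\|^2+2\langle(I-\Pi)e,\xi_0\rangle+\|(I-\Pi)\xi_0\|^2.$$
Typically, the following three estimates hold:
$$\|\Pi e\|^2=\sigma^2(kM+O(\Theta)),\qquad\|(I-\Pi)\xi_0\|^2=X(T)\big(n+O(\sqrt{nd})\big),$$
$$|\langle(I-\Pi)e,\xi_0\rangle|\le C\sigma\sqrt{ndX(T)}.$$
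Young's inequality then gives
$$\Big|\|r_T\|^2-\|e\|^2+\sigma^2kM-nX(T)\Big|\le\frac\eta3nX(T)+\frac{C\sigma^2\Theta}\eta.$$
Applying this to both $T$ and $T'$ proves (3.5).

The error of least squares on $T$ is $X(T)+\|W_T^\dagger(\xi_0+e)\|^2$. By the Student law derived in Appendix A, the second term is distributed as $E(T)\chi^2_{kM}/\chi^2_{n+1}$. Lemma 1 gives (3.6). ∎

## C Proof of Theorem 2(ii)

If $a_1=a_2=0$, then $\gamma=1$. The claim follows from part (i), (3.9) and $E(T)\ge\sigma^2$. We therefore assume that $\kappa>1$ and that the algorithm is not GPSP.

**Limiting scores.** Fix a large $k\ge\kappa$, let $G=k^3$, and take $\Sigma_g=\tau_gI$. Let $M\to\infty$ with $N=\lfloor\alpha kM\rfloor$. There are only finitely many sets $T$. For fixed powers, Lemma 3 shows that $s_g/M$ converges in probability, simultaneously for all of them, to
$$\tau_g\Big(1+\frac{(\alpha k-|T|)p_g}{E(T)}\Big)\quad\text{(IPC)},\qquad\frac\kappa{\tau_g}\Big(1+\frac{(\alpha-2)kp_g}{E(T)}\Big)\quad\text{(RCC)}.\tag{C.1}$$
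Also $\|r_T\|^2/n_T\to E(T)$. Strict inequalities between these limits determine the corresponding comparisons with probability tending to one.

**The signal.** Let $t$ minimize (3.2). Choose disjoint sets $U_1,U_2\subseteq\{3,\dots,G\}$ with $|U_2|=\lfloor t(k-2)\rfloor$ and $|U_1|+|U_2|=k-2$. Choose $\bar a_i$ slightly smaller than $a_i$, with $\bar a_i=0$ if $a_i=0$. Define
$$E_0=\frac1{1+\bar a_2|U_2|/k},\qquad\sigma^2=E_0-\frac{\bar a_1|U_1|}k,$$
$$p_g=\frac{\bar a_1}k\quad(g\in U_1),\qquad p_g=\frac{\bar a_2E_0}k\quad(g\in U_2).$$
If $\gamma>0$, then $\sigma^2$ is positive and can be made arbitrarily close to $\gamma$. If $\gamma<0$, the expression for $\sigma^2$ is negative for large $k$, and we decrease $\bar a_1$ until it equals zero. In either case
$$\sigma^2+p(U_1)=E_0,\qquad E_0+p(U_2)=1.$$
The only other blocks that may be active are $1$ and $2$. We show that the output avoids $U_1\cup U_2$, so that it has $E(T)\ge1$.

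**IPC–RMC.** Here $t=0$ and $U_2=\varnothing$. Set $\tau_g=1$ on $U_1$ and $\tau_g=\kappa$ elsewhere. Take $p_2=0$ and $p_1$ large.

By (C.1), all candidates outside $U_1$ always have limiting score at least $\kappa$. At initialization, the scores on $U_1$ are close to $1$. At any later set disjoint from $U_1$ we have $E(T)\ge1$, so these scores are at most $1+(\alpha-1)\bar a_1<\kappa$. No block of $U_1$ is ever selected.

**IPC–RCC.** Choose a set $D\supseteq U_2$ of exactly $k$ blocks, disjoint from $\{1,2\}\cup U_1$. Set $\tau_g=\kappa$ on $D$ and $\tau_g=1$ on $\{1,2\}\cup U_1$. Call the remaining blocks *fillers* and give them variance $1+\varepsilon$, where $\varepsilon>0$ satisfies
$$(1+\varepsilon)\big(1+(\alpha-2)\bar a_2\big)<\kappa.$$
Take $p_2$ large and $p_1=p_2^2$. By (C.1), the algorithm runs as follows.

1. Initialization selects block $1$ and $k-1$ blocks of $D$.
2. Block $2$ now dominates the residual, so the scores on $U_1$ are below $1+\varepsilon$. The expansion adds block $2$, the last block of $D$, and $k-2$ fillers. Hence $E(\widetilde T)=E_0$.
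3. The RCC scores on $D$ are at most $1+(\alpha-2)\bar a_2$, and all others are at least $\kappa/(1+\varepsilon)$. Shrinking removes exactly $D$. The new set has $E=1<p_2$ and is accepted.
4. The IPC scores on $D$ are now at least $\kappa$. Those on $U_1$ equal $1+(\alpha-1)\bar a_1<\kappa$, and those of the fillers equal $1+\varepsilon<\kappa$. The expansion adds exactly $D$, shrinking removes it again, and the algorithm stops.

**SPC–RCC.** Here $t=1$, $U_1=\varnothing$ and $\sigma^2=E_0$. Set $\tau_g=\kappa$ on $U_2$ and $\tau_g=1$ elsewhere, and take $p_2=0$.

For fixed $M$, as $p_1\to\infty$, the normalized initial scores of blocks $2,\dots,G$ converge to exchangeable and almost surely distinct limits. Choose $p_1$ large enough, depending on $M$. Then the initial set meets $U_2$ with probability at most $2k^2/G=2/k$.

In every shrinking stage, $E(\widetilde T)\ge E_0$. So on $U_2$,
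$$s_g/M\le1+(\alpha-2)\bar a_2+o(1),\qquad\text{where }1+(\alpha-2)\bar a_2<\kappa.$$
Outside $U_2$ we have $s_g/M\ge\kappa-o(1)$, whatever the value of $p_1$. Indeed, $\|z_g+\lambda b_g\|$ is at least the norm of the part of $z_g$ orthogonal to $b_g$.

If $T$ avoids $U_2$, then $\widetilde T$ contains at least $k$ blocks outside $U_2$. Hence $T'$ also avoids $U_2$.

**Completion of the proof.** Let $k\to\infty$, with $M$ growing sufficiently fast. If $\gamma>0$, let also $\bar a_i\to a_i$, so that $\sigma^2\to\gamma$. Then $E(T)\ge1$, (3.9) and part (i) show that (3.3) is attained. If $\gamma<0$, then $\sigma=0$ and $X(T)\ge1$, so recovery fails. ∎

## D Proof of Proposition 1

Take $S=\{1,\dots,k\}$ and $c^*=f+\varepsilon f'$. Here $f$ is a unit vector supported on block $1$, and $f'$ has block support $\{2,\dots,k\}$. For $\varepsilon>0$, recovery requires the output set to equal $S$.

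**(a)** First let $\varepsilon=0$. The initial scores are almost surely distinct, because, given $F_1$, those of the other blocks are i.i.d. with a continuous law.

The exclusion scores on any $\widetilde T\supseteq S$ of size $2k$ are also almost surely distinct. Their squares are rational functions of $A_{\widetilde T}$, so it suffices to separate each pair for one matrix of full row rank. Let $g,j\in\widetilde T\setminus\{1\}$ be distinct, and let $f''$ be a unit vector in block $j$. Since $N<2kM$, there is such a matrix whose kernel is spanned by $f+f''$ and vectors orthogonal to both $f$ and $f''$. For this matrix,
$$A_{\widetilde T}^\dagger A_{\widetilde T}f=\tfrac12(f-f''),\qquad A_{\widetilde T}f''=-A_{\widetilde T}f\ne0.$$
Thus blocks $1$ and $j$ have positive scores, while block $g$ has score zero.

By exchangeability of the blocks other than $1$, shrinking a given $\widetilde T\supseteq S$ produces $S$ with probability at most $\binom{2k-1}{k-1}^{-1}$. The same bound holds for the initialization. There are $\binom{G-k}k$ such sets $\widetilde T$. The probability that any of these selections produces $S$ is therefore at most
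$$\frac{1+\binom{G-k}k}{\binom{2k-1}{k-1}}\le\frac{4\binom{G-k}k}{\binom{2k}k}\le4\Big(\frac{G-k}{2k}\Big)^k.$$
There are no ties. So, as $\varepsilon\to0$, all these selections agree with those at $\varepsilon=0$ with probability tending to one. A sufficiently small $\varepsilon>0$ proves (a).

**(b)** Start with all $\Sigma_g=I$. As $\varepsilon\to0$, the probability that the initial set contains block $2$ tends to $(k-1)/(G-1)<k/G$. Fix $\varepsilon>0$ for which it is less than $k/G$.

Now replace $\Sigma_2$ by $\tau I$ and rescale $c_2^*$ so that $b_2$ is unchanged. This changes neither $y$ nor the initial set. For any $\widetilde T\ni2$, the other $2k-1$ blocks span $\mathbb R^N$. Hence, as $\tau\to0$, the response of block $2$ tends to zero, and the other responses tend to
$$F_gF_g^\top\Big(\sum_{j\in\widetilde T\setminus\{2\}}F_jF_j^\top\Big)^{-1}y.$$
These limits are almost surely non-zero, because $y$ contains the independent Gaussian term $W_2b_2$. With probability tending to one, every shrinking stage therefore discards block $2$. The output can then contain block $2$ only if the initial set does. A sufficiently small $\tau$ proves (b). ∎

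## E Proof of Theorem 5

Consider one iteration. Write $\Delta=\widetilde T\setminus T$, $U=S\setminus\widetilde T$, $E=E(T)$ and $n=N-kM$, so that $X(T)=p(U)+p(\Delta)$. We claim that
$$X(\widetilde T)\le(1-c\beta)X(T)+C\Theta E/n.\tag{E.1}$$
This is immediate if $E=0$, if $U=\varnothing$, or if $p(\Delta)>E/2$.

In the remaining case, Lemma 3(c) and (B.1) give
$$\sum_Us_g\ge|U|M+\tfrac14\lambda^2p(U)-C\Theta.$$
For $g\in\Delta$, Lemma 3(d) gives $s_g\le(1+\delta)(1+2p_g/E)Q_g$. Since $n\ge M+d$, we also have
$$Q_g\le2\|z_g\|^2+2\lambda^2p_g\le C\lambda^2E.$$
Together with (B.1), these bounds yield
$$\sum_\Delta s_g\le mM+C\lambda^2p(\Delta)+C\Theta.$$
The average score on $U$ is at most the average score on $\Delta$. In this comparison the terms equal to $M$ cancel. As $|U|/m\le1/\beta$, we obtain
$$p(U)\le\frac C\beta\Big(p(\Delta)+\frac{\Theta E}n\Big),$$
which implies (E.1).

Theorem 3 applies to the shrinking stage as before, and $n_{\widetilde T}\ge\beta N/2$. If $d/(kM)$ is sufficiently small in terms of $\beta$, then (E.1) and (3.4) give
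$$X(T')\le(1-c\beta/2)X(T)+C_\beta\sigma^2\Theta/N.$$
At the last iteration, (3.5) with $\eta=c\beta/4$ now gives $X(T)\le C_\beta\sigma^2\Theta/N$. Since $n\ge\beta kM$, substituting in (3.6) completes the proof. ∎
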